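# Codes against Delayed Adversaries on Finite Channels with Observable Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite arbitrarily varying channel whose states are chosen, within a budget $pn$, by a jammer who sees the inputs and outputs $D$ symbols late. The sender may randomize privately but shares no secret with the receiver. Dey, Jaggi and Langberg found the capacity for additive and overwrite jammers over large alphabets. We treat every finite channel whose cost is *observable*, meaning that state distributions which induce the same channel have the same cost. Our results hold at every positive budget except at most one.

The answer depends on whether the jammer can *black out* the channel, that is, make its output independent of its input. If he can, we give the capacity as a max-min formula whenever $D\to\infty$ and $D/n$ converges. If he cannot, there is a transition at logarithmic delay. For $D/\log n\to\infty$ his observations are useless, and the capacity is that of an oblivious jammer. For growing $D=o(\log n)$ the capacity is the zero-delay-fraction case of the max-min formula, which can be strictly smaller. In all these regimes the capacity is approached by codes with polynomial-time encoding and decoding.

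## 1 Introduction

Alice sends a message to Bob as a word $\mathbf x=(x_1,\dots,x_n)$ over a channel that is partly controlled by an adversary, Calvin. At time $i$ Calvin selects a state $s_i$, and Bob receives a symbol $y_i$ drawn from $W(\cdot|x_i,s_i)$. Each state has a cost $c(s)\in[0,1]$, some *idle* state has cost $0$, and Calvin may spend at most $pn$. This is an arbitrarily varying channel with a state constraint [3, 6]. The alphabets $\mathcal X,\mathcal S,\mathcal Y$ are finite and fixed.

**Online adversaries.** When Calvin picks $s_i$, he knows the inputs and outputs up to time $i-D$. On a deterministic channel the outputs tell him nothing extra. Dey, Jaggi and Langberg [7], who trace the question to the book of Csiszár and Körner [5], studied $D=dn$ over alphabets that grow with $n$. They found normalized capacity $1-p$ when Calvin adds errors, and $\min\{1-p,\,1-2p+d\}$ for $p<1/2$ when he overwrites symbols. We ask which property of a channel causes this difference, and what the capacity is in general.

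**Error model.** For a distribution $Q$ on $\mathcal S$, let $W_Q$ be the averaged channel and $c(Q)$ the mean cost. Let $I(P,Q)$ be the mutual information across $W_Q$ with input distribution $P$. Two prices describe Calvin's abilities.

A *blackout* is a $Q$ for which $W_Q(\cdot|x)$ does not depend on $x$. Let $\beta$ be the least cost of a blackout.

A map $V$ from inputs to state distributions is *symmetrizing* if $W_{V(x')}(y|x)=W_{V(x)}(y|x')$ for all $x,x',y$. As in [6], put
$$\sigma(P)=\min_{V\text{ symmetrizing}}\ \sum_xP(x)\,c(V(x)),\qquad \sigma^*=\max_P\sigma(P).$$
An empty minimum is $\infty$. A constant map to a blackout is symmetrizing, so $\sigma(P)\le\beta$.

We call the cost **observable** if $W_Q=W_{Q'}$ implies $c(Q)=c(Q')$. This holds for additive noise on a finite group with any cost, and for erasures or overwrites charged per position. It holds for any cost when the matrices $W(\cdot|\cdot,s)$ are affinely independent, and for every unconstrained channel ($c\equiv0$).

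**Our results.** For an oblivious Calvin, Csiszár and Narayan [6] showed that at $p\ne\sigma^*$ the capacity is
$$C^{\rm obl}(p)=\sup_{P:\ \sigma(P)>p}\ \ \min_{Q:\ c(Q)\le p}I(P,Q),$$
where an empty supremum is $0$. Zero delay is treated in [9, 4] for binary channels and in [14] for general deterministic channels. In between, [8] shows for a class of channels that linear delay gives the random-coding capacity, and [10] shows that one bit of delay does so for binary erasures. We know of no earlier characterization for general constrained channels with delay.

A *schedule* is a family $(P_\tau)_{\tau\in[0,1]}$ of input distributions that is constant on each of finitely many equal intervals. An *attack* on it is a time $t$ together with a step function $(Q_\tau)_{\tau\le t}$. Its *leakage* is $\int_0^tI(P_\tau,Q_\tau)\,d\tau$. For $d\in[0,1]$ we allow two kinds.

- A *noise attack* has $t=1$ and cost $\int_0^1c(Q_\tau)\,d\tau$.
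- A *cut attack* has $t\le1-d$ and cost $\int_0^tc(Q_\tau)\,d\tau+\beta d+\int_{t+d}^1\sigma(P_\tau)\,d\tau$.

Here $\infty\cdot0=0$. Define
$$\Phi_d(p)=\sup_{P:\ \int_0^1\sigma(P_\tau)d\tau>p}\quad\inf_{\text{attacks of cost}\le p}\ \int_0^tI(P_\tau,Q_\tau)\,d\tau .$$

**Theorem 1 (linear delay).** *Let the cost be observable, $p>0$ and $p\ne\sigma^*$. If $\beta<\infty$ and $D/n\to d\in(0,1]$, the capacity is $\Phi_d(p)$. Every smaller rate is achieved by efficient codes.*

Without a blackout, a much shorter delay removes all benefit of listening.

**Theorem 2 (no blackout).** *Let the cost be observable, $p>0$ and $p\ne\sigma^*$. If $\beta=\infty$ and $D/\log n\to\infty$, the capacity is $C^{\rm obl}(p)$. Every smaller rate is achieved by efficient codes.*

**Theorem 3 (short delay).** *Let the cost be observable, $p>0$, $p\ne\sigma^*$ and $D\to\infty$. If $D=o(\log n)$, or if $\beta<\infty$ and $D=o(n)$, the capacity is $\Phi_0(p)$. Every smaller rate is achieved by efficient codes.*

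The upper bounds do not use observability.

Theorems 2 and 3 can give different values. For the binary adder channel $y=x+s\in\{0,1,2\}$ with $c(s)=s$ and $p=1/2$, the capacity is $1/2$ when $D/\log n\to\infty$, and at most $2/5$ when $D=o(\log n)$.

The formula also explains the two answers of [7]. Additive jamming has $\beta=\sigma^*$, so a cut is no better than noise. Overwriting has $\beta=2\sigma^*$, so a longer delay makes a cut more expensive. Appendix C works out these examples.

**Outline of proof techniques.** In a cut attack Calvin first adds noise. He then blacks out the channel until he has learned what Bob received, and finally imitates a second plausible codeword. This combines the wait-and-attack strategy of [7] with the babble-and-push strategy of [9]. We condition on chunk types as in [14]. For sublogarithmic delay, we show that repeated guessing can replace the blackout.

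The main difficulty is the lower bound. Over a large alphabet each symbol can carry a signature [7]. Over a fixed alphabet, a signature of negligible rate must be faint, and Calvin may be able to add a faint signature of his own very cheaply.

We encode short control packets in sparse patterns of pilot symbols. Bob compares two patterns at all positions, including the rare ones where both have pilots. Those positions force Calvin to symmetrize the channel, and the remaining comparisons force him to pay the full price $\sigma$, however sparse the pilots are (Lemma 3.1). Fresh keys then ensure that, at linear delay, a false sequence of packets can branch off the true one only across a blackout.

Several ingredients are known. The pairwise test is modelled on the decoder of [6]. Hidden control information appears in [12], hashing to prune a list in [13], and fresh randomness in each chunk in [4]. Checking nearby packets against each other's keys comes from [7]. Data are spread along an expander as in [2].

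**Outline.** Section 2 fixes the model. Section 3 proves Theorem 1 and builds the tools that Sections 4 and 5 reuse for Theorems 2 and 3. Section 6 lists what remains open. The appendices contain the parameters, a continuity lemma and the examples.

## 2 Definitions and Notation

Logarithms are to base 2, and distances between distributions are in $\ell_1$. The *type* of a tuple of sequences is its empirical distribution. We assume $1\le D\le n$ and ignore integer rounding, which changes rates and normalized costs by $o(1)$.

**Alice** maps a message $M$, one of at least $2^{nR}$, and private coins to $\mathbf x\in\mathcal X^n$. She has no feedback.

**Calvin** knows the code. His state $s_i$ is a function of $M$, $x_{\le i-D}$, $y_{\le i-D}$ and his own coins. He must always satisfy $\sum_ic(s_i)\le pn$. He is computationally unbounded.

**Bob** estimates $M$ from $\mathbf y$.

**Code parameters.** A rate is *achievable* if the error probability, maximized over messages and strategies, tends to $0$. The *capacity* is the supremum of achievable rates. Codes are *efficient* if they can be constructed in expected polynomial time, and encoded and decoded in polynomial time. The exponent may depend on the channel, $p$, $d$ and the rate. All numerical tests below have constant slack, so rational approximations suffice.

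The function $\sigma$ is either identically $\infty$, or concave, $1$-Lipschitz and at most $1$. The function $I(P,Q)$ is uniformly continuous, concave in $P$ and convex in $Q$. Appendix B proves the following.

**Lemma 2.1.** *$\Phi_d$ and $C^{\rm obl}$ are continuous at every $p>0$ other than $\sigma^*$.*

## 3 Proof of Theorem 1

### Proof of upper bound

This part also holds for $d=0$. Let $R>\Phi_d(p)$, and choose $\eta,\gamma>0$ with $R>\Phi_d(p-\eta)+3\gamma$. Suppose that codes of rate $R$ have vanishing error, and let $M$ be uniform on $2^{nR}$ messages.

Cut time into $K$ equal *chunks*, and partition the input distributions into finitely many cells of diameter at most $\delta$. Here $K$ is a large constant and $\delta$ a small one. Some assignment of cells to chunks contains the chunk types of $\mathbf x$ with probability at least a positive constant. Along a subsequence it is the same assignment for all $n$.

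Condition on this event. The error still vanishes, and $H(M)\ge nR-O(1)$. All laws below, including those that Calvin samples from, are conditioned in this way. Let $P$ be a schedule that takes a point of each assigned cell.

To *push with* $\mathbf x'$ at time $i$ means to draw $s_i$ from $V(x_i')$, where $V$ attains $\sigma(P_{i/n})$.

Suppose that $\int\sigma(P_\tau)d\tau>p-\eta$. Then some attack $(t,Q)$ has cost at most $p-\eta$ and leakage at most $R-3\gamma$. By convexity we may take $Q$ constant on each chunk's intersection with $[0,t]$. Calvin proceeds as follows.

1. Until time $tn$ he draws independent states $s_i\sim Q_{i/n}$.
2. For the next $D$ symbols he uses a cheapest blackout.
3. He now knows $y_{\le tn}$. He draws $(M',\mathbf x')$ from the law of $(M,\mathbf x)$ given $y_{\le tn}$, and pushes with $\mathbf x'$ to the end.

In a noise attack only step 1 takes place, and $(M',\mathbf x')$ serves only for the analysis. If instead $\int\sigma(P_\tau)d\tau\le p-\eta$, he takes $t=0$ and omits step 2.

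*Cost.* The chunk types of $\mathbf x'$ lie in the assigned cells, and pushing begins inside at most one chunk. By the law of large numbers, Calvin spends at most $n(p-\eta+\delta+1/K+o(1))<pn$ with probability $1-o(1)$. Idling whenever the budget would be exceeded therefore changes the error probability by $o(1)$.

*Error.* Apply concavity on each complete chunk of step 1, and the trivial bound on the incomplete one. For suitable $K$ and $\delta$ this gives $I(M;y_{\le tn})\le n(R-2\gamma)$. Hence, for large $n$,
$$H(M\mid y_{\le tn})\ge\gamma n.\tag{1}$$
Given $y_{\le tn}$, the pairs $(M,\mathbf x)$ and $(M',\mathbf x')$ are independent and identically distributed. Fano's inequality gives $\Pr[M\ne M']\ge\gamma/R-o(1)$.

The law of the later outputs is symmetric in $\mathbf x$ and $\mathbf x'$. So Bob's estimate differs from $M$ and from $M'$ with equal probability, and this probability is at least $\frac12\Pr[M\ne M']$. This contradicts vanishing error. ∎

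### Proof of lower bound

Let $0<R<\Phi_d(p)$. By Lemma 2.1 there are $\eta,\gamma>0$ and a schedule $P$ such that
$$\int_0^1\sigma(P_\tau)\,d\tau>p+\eta,\quad\text{and every attack of cost}\le p+\eta\text{ has leakage}\ge R+7\gamma.\tag{2}$$
Take $K$ chunks on which $P$ is constant, with $K\ge\max\{6/\eta,\ \log|\mathcal X|/\gamma,\ 2/d\}$. Take $\varepsilon>0$ with $8\varepsilon<1/K$, $\varepsilon\le\gamma$ and $3\varepsilon\log|\mathcal X|\le\gamma$.

Chunks are divided into *frames* of length $f=\Theta(\log n)$, and frames into *blocks* of length $b$. In this section $b=f$, but Section 5 will take $b$ constant. We write $P_j$ and $\mathbf y_j$ for the input distribution and the output of block $j$.

**The block code.** Consider one block, with input distribution $P$. It carries a *packet* $a$ from a set $\mathcal A$, and $g$ data words $v=(v^1,\dots,v^g)$ in $G^b$.

Fix a small $\theta>0$. Choose the cyclic group $G$ and a map $\phi:G\to\mathcal X$ so that the image $P^\circ$ of the uniform distribution is within $\theta$ of $P$. Let $\Omega=(\mathcal X\sqcup[g])\times G$. Let $\mu$ be the following law of $(\lambda,\xi)\in\Omega$. The *label* $\lambda$ is uniform on $\mathcal X$ with probability $\theta$, and otherwise uniform on $[g]$. The *dither* $\xi$ is uniform and independent of $\lambda$.

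Each packet has a public *pattern* $z(a)=(\lambda_i,\xi_i)_{i\le b}\in\Omega^b$. Alice sends
$$x_i=\begin{cases}\lambda_i&\text{if }\lambda_i\in\mathcal X\quad(\text{a pilot}),\\ \phi(v_i^h+\xi_i)&\text{if }\lambda_i=h\in[g].\end{cases}$$
Let $u(a)$ be the label sequence with every label in $[g]$ replaced by $*$. We also write $\mu$ for the induced law on $\mathcal X\cup\{*\}$, and we set $W(y|*,s)=\sum_xP^\circ(x)W(y|x,s)$.

Let $Q$ be the type of a word in $\mathcal S^b$. The pair $(a,Q)$ **explains** $\mathbf y\in\mathcal Y^b$ if for every $a'\ne a$ there is a map $V$ from $\mathcal X\cup\{*\}$ to state distributions such that

- $\sum_{u'}\mu(u')V(u')$ is within $\delta$ of $Q$, and
- the type of $(u(a),u(a'),\mathbf y)$ is within $\delta$ of $\mu(u)\mu(u')W_{V(u')}(y|u)$.

For each $a'$ this is a linear program of constant size.

To define the *score* $J_h(v^h,\mathbf y)$, take a packet and restrict to the positions that its pattern labels $h$. Multiply their number by the empirical mutual information between $\phi(v^h_i+\xi_i)$ and $y_i$ on them. The score is the maximum of this product over all packets.

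**Lemma 3.1.** *Given $P$, $g$ and $\varepsilon$, there are $\theta,G,\phi,\delta$ and $L,\kappa>0$ with the following property. For all large $b$ and $2\le|\mathcal A|\le2^{\kappa b}$, patterns can be chosen so that:*

*(i) If $(a,Q)$ and $(a',Q')$ explain the same word and $a\ne a'$, then $\frac12(c(Q)+c(Q'))\ge\sigma(P)-\varepsilon$.*

*(ii) For each state sequence $\mathbf s$, of type $Q$, and each $v$, there is a set $B(\mathbf s,v)$ of at most $L$ packets. If $a\notin B(\mathbf s,v)$ is sent with data $v$ under states $\mathbf s$, then with probability at least $1-2^{-\kappa b}$ the pair $(a,Q)$ explains $\mathbf y$,*
$$J_h(v^h,\mathbf y)\ge\frac bg\,\big(I(P,Q)-\varepsilon\big)\quad\text{for all }h,\tag{3}$$
*and every explanation $(a',Q')$ with $c(Q')<\beta-\varepsilon$ has $a'\in B(\mathbf s,v)\cup\{a\}$.*

*The values $\sigma=\infty$ and $\beta=\infty$ are allowed.*

*Proof.* We choose $\theta$, $\delta$, an auxiliary $\delta_1$ and $\kappa$ in this order, each sufficiently small.

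(i) Let $V$ be the map that $(a,Q)$ supplies for $a'$, and $V'$ the map that $(a',Q')$ supplies for $a$. Suppose first that $\delta=0$. Both maps describe the same type, so $W_{V(u')}(y|u)=W_{V'(u)}(y|u')$. Hence $\bar V=(V+V')/2$ satisfies
$$W_{\bar V(u')}(y|u)=W_{\bar V(u)}(y|u')\qquad\text{for all }u,u'\in\mathcal X\cup\{*\}.$$
In particular, its restriction to $\mathcal X$ is symmetrizing, so $\sigma$ is finite. Taking $u'=*$ gives
$$W_{\bar V(*)}(y|x)=\sum_{x'}P^\circ(x')W_{\bar V(x)}(y|x')=\sum_{x'}P^\circ(x')W_{\bar V(x')}(y|x).$$
By observability, $c(\bar V(*))=\sum_{x'}P^\circ(x')c(\bar V(x'))\ge\sigma(P^\circ)$. This is the only use of that assumption. Thus
$$\tfrac12(c(Q)+c(Q'))\ge(1-\theta)\sigma(P^\circ)\ge\sigma(P)-\varepsilon/2.$$
The tuples $(Q,Q',V,V')$ lie in a compact set that does not depend on $b$. Counterexamples with $\delta\to0$ would have a limit contradicting this bound, so (i) holds for small $\delta$.

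(ii) Draw all pattern letters independently from $\mu$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ any four or fewer patterns of distinct packets have joint type within $\delta_1^2/2$ of the product law. Fix such patterns.

Put $a$ in $B=B(\mathbf s,v)$ if, for some $a'\ne a$, the type of $(z(a),z(a'),\mathbf s,v)$ differs in some entry by more than $\delta_1$ from the product of $\mu$ with the type of $(z(a'),\mathbf s,v)$.

To bound $|B|$, fix an entry $(\omega,\omega',s,\nu)$ and a sign. Suppose that $T$ packets deviate at this entry with this sign, each with a chosen witness $a'$. Define
$$\psi_a(i)=\big(\mathbf 1[z_i(a)=\omega]-\mu(\omega)\big)\,\mathbf 1[z_i(a')=\omega'],\qquad\chi(i)=\mathbf 1[(s_i,v_i)=(s,\nu)].$$
Use the inner product that averages over $i$. The numbers $\langle\psi_a,\chi\rangle$ share a sign and exceed $\delta_1$ in absolute value.

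If $\tilde a\notin\{a,a'\}$, the pattern $z(\tilde a)$ enters $\psi_a\psi_{\tilde a}$ only through one centered factor. So $|\langle\psi_a,\psi_{\tilde a}\rangle|\le\delta_1^2/2$. By Cauchy–Schwarz,
$$T^2\delta_1^2\le\Big\|\sum_a\psi_a\Big\|^2\le2T+T^2\delta_1^2/2 .$$
Thus $T\le4/\delta_1^2$, and $|B|\le L:=8|\Omega|^2|\mathcal S||G|^g/\delta_1^2$.

Now send $a\notin B$. The outputs are independent, and the law of $y_i$ is determined by $(z_i(a),s_i,v_i)$. By Hoeffding's inequality, the following holds with probability at least $1-2^{-\kappa b}$. For all $a'$, the type of $(z(a),z(a'),\mathbf s,v,\mathbf y)$ is within $\delta_1$ of the distribution obtained by applying this law to the type of $(z(a),z(a'),\mathbf s,v)$. Assume this event, and write $\approx$ for errors that vanish with $\delta_1$.

Under $\mu$, the dither makes a data symbol $P^\circ$-distributed whatever $v_i$ is. Since $a\notin B$, for every $a'\ne a$ the type of $(u(a),u(a'),\mathbf y)$ is $\approx\mu(u)\mu(u')W_{V(u')}(y|u)$, where $V$ is the conditional type of $\mathbf s$ given $u(a')$. Also $\sum_{u'}\mu(u')V(u')\approx Q$. So $(a,Q)$ explains $\mathbf y$.

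Likewise, a fraction $\approx(1-\theta)/g$ of the positions have label $h$, and on them the input-output type is $\approx P^\circ(x)W_Q(y|x)$. This gives (3).

Finally, let $(a',Q')$ be an explanation with $a'\notin B\cup\{a\}$. In the joint type, $z(a')$ is nearly independent of $(z(a),\mathbf s,v)$, and hence of $\mathbf y$. But the type of $(u(a'),\mathbf y)$ is within $2\delta$ of $\mu(u)W_{Q'}(y|u)$. Looking at the pilots shows that the rows of $W_{Q'}$ differ by $O(\delta/\theta)$. By compactness, for small $\delta$ this forces $\beta<\infty$ and $c(Q')\ge\beta-\varepsilon$. ∎

We use the lemma for the $K$ distributions of the schedule, with common constants and with $\kappa\le\gamma/(2g)$. For large $b$ this gives
$$\big(|\mathcal A|\,(b+1)^{|\mathcal X||\mathcal Y|}\big)^g\le2^{\gamma b}.\tag{4}$$

**The data code.** We need two published facts.

- *List recovery* [11, Sections 2 and 3]. Consider the $m$-folded Reed–Solomon code of length $N$ and rate $\rho$ over $\mathbb F_{q_0}$, with $Nm<q_0$, and let $1\le e\le m$. Give each position a list of at most $L_1$ symbols. At most $q_0^e$ codewords meet the lists in more than a fraction $\frac{L_1}{e+1}+\frac{e}{e+1}\cdot\frac{m\rho}{m-e+1}$ of the positions, and they can be found in time polynomial in $q_0^e$.
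- *Expanders* [1]. For every $\alpha>0$ there is a $g$ such that, for all large $N$, a $g$-regular bipartite graph on $N+N$ vertices with normalized second singular value at most $\alpha$ can be built in polynomial time. (Take the double cover of the graphs in [1].)

Let $\zeta=\gamma/(2R+2\gamma)$, and choose $g$ for $\alpha^2\log^2|\mathcal X|\le\gamma^2\zeta/2$. Put $L_1=\lceil g\log|\mathcal Y|/\gamma\rceil+1$ and $e=\lceil4L_1/\zeta\rceil$. Let $q_0\in(n,2n]$ be prime. Let $m$ be a constant large enough that the agreement threshold above, at $\rho=1-\zeta$, is below $1-\zeta/2$. Set $f=m\log q_0/(R+\gamma)$ and $N=n/f$.

A message is a polynomial $M$ over $\mathbb F_{q_0}$ of degree less than $(1-\zeta)Nm$, so the rate is $R+\gamma/2$. Its folded encoding has $N$ symbols, each with $2^{f(R+\gamma)}$ possible values.

The expander joins the $N$ symbol positions to the $N$ frames. For each position and each value, draw $g$ independent uniform words in $G^f$, one for each edge at that position. A message thus delivers $g$ words to each frame. Their restrictions to a block are that block's data $v^1,\dots,v^g$.

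The *$k$-score* of a value is the sum of the scores of its $g$ words, over their blocks in the first $k$ chunks. The *$k$-list* of a position consists of the values with $k$-score at least $f(R+3\gamma)$.

These lists can be made short. Fix $\mathbf y$ and a packet, and let $v^h$ be uniform. On the $b'$ positions labelled $h$, the symbols $\phi(v_i^h+\xi_i)$ are i.i.d., so a joint type with mutual information $\hat I$ has probability at most $2^{-b'\hat I}$. Hence $\mathbb E\,2^{J_h}\le|\mathcal A|(b+1)^{|\mathcal X||\mathcal Y|}$.

A $K$-score is a sum of $gf/b$ independent scores. By (4) and Markov's inequality, a value enters the $K$-list with probability at most $2^{-f(R+2\gamma)}$. A list depends on at most $gf$ outputs. So the probability that some output puts $L_1$ values on it is at most $|\mathcal Y|^{gf}2^{-\gamma fL_1}\le\frac12$.

This event can be tested in polynomial time, because $f=O(\log n)$. We redraw each position until it does not occur. Scores are nonnegative, so every $k$-list then has fewer than $L_1$ values.

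Let $\mathcal L_k$ be the set of messages that meet the $k$-lists in at least $(1-\zeta/2)N$ positions. It depends only on the outputs in the first $k$ chunks, has size at most $q_0^e$, and is computable in polynomial time. Note that $\mathcal L_0=\emptyset$.

**Lemma 3.2.** *Let $\mathcal J$ be a set of blocks in the first $k$ chunks. Suppose that in each $j\in\mathcal J$ the data of $M$ satisfy (3) for $(P_j,Q_j)$, and that $\frac bn\sum_{j\in\mathcal J}I(P_j,Q_j)\ge R+5\gamma$. Then $M\in\mathcal L_k$.*

*Proof.* Give each frame the weight $\frac bf\sum I(P_j,Q_j)$, summed over its blocks in $\mathcal J$. The weights lie in $[0,\log|\mathcal X|]$ and have mean at least $R+5\gamma$. For a uniformly random position, the average weight of its neighbours has the same mean and variance at most $\gamma^2\zeta/2$. By Chebyshev's inequality, this average is at least $R+4\gamma$ for all but $\zeta N/2$ positions. At those positions, (3) gives the symbol of $M$ a $k$-score of at least $f(R+4\gamma-\varepsilon)\ge f(R+3\gamma)$. ∎

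**Alice's encoder.** Let $\mathbb F$ be the field with $q_0^{e+3}$ elements. At the start of chunk $k$, Alice draws a uniform key $r_k\in\mathbb F$ and forms the *header*
$$A_k=\big(r_1,M(r_1),\dots,r_k,M(r_k),0,\dots,0\big)\in\mathbb F^{2K}.$$
Each block $j$ of chunk $k$ carries the packet $a_j=A_k$ and the data of $M$. Thus $\mathcal A=\mathbb F^{2K}$. We take $b=f$, with $m$ large enough that $|\mathcal A|\le2^{\kappa b}$. Then $2^{-\kappa b}\le n^{-2}$.

**Bob's decoder.** Put $w=\lfloor dK\rfloor-2$. A *transcript* consists of a message $M\in\mathcal L_K$, values for the keys, and a state type $Q_j$ for each block. The message and keys determine its packets $a_j$. It is *valid* if it passes four tests.

1. In every block, $(a_j,Q_j)$ explains $\mathbf y_j$, and the data of $M$ satisfy (3) for $(P_j,Q_j)$.
2. $\frac bn\sum_jc(Q_j)\le p$.
3. For every $k$, no $M'\in\mathcal L_{k-1}\setminus\{M\}$ has $M'(r_k)=M(r_k)$.
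4. Let $k\ge1$, and let $j$ lie in one of the chunks $k+1,\dots,k+w$. If $(a,Q)$ explains $\mathbf y_j$, the $k$th key in $a$ is $r_k$, and $a\ne a_j$, then $c(Q)\ge\beta-\varepsilon$.

Bob outputs the message of any valid transcript. To find one, he tries the polynomially many messages and key tuples, and in each block takes the cheapest $Q_j$ that passes Test 1.

**Claim 3.1.** *With probability $1-o(1)$, the true message, keys and state types form a valid transcript.*

*Proof.* Fix the message and Calvin's coins. Let $B_j$ be the set of Lemma 3.1(ii) for block $j$. For large $n$ we have $(w+1)n/K\le D$. So all states in chunks $k,\dots,k+w$ are determined before $r_k$ is drawn.

For $j$ in these chunks, $B_j$ therefore contains a packet with $k$th key $r_k$ with probability at most $L/|\mathbb F|$. With probability $1-o(1)$ this happens for no such $j$ and $k$. In particular, $a_j\notin B_j$ for all $j$.

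The states of a block are fixed before it starts, so Lemma 3.1(ii) applies conditionally on the past. A union bound over the blocks gives Tests 1 and 4. Test 2 is Calvin's budget.

The list $\mathcal L_{k-1}$ is also fixed before $r_k$ is drawn. Distinct messages agree at fewer than $n$ points, so Test 3 fails with probability at most $Knq_0^e/|\mathbb F|=o(1)$.

Finally, the types $Q_j$ form a noise attack of cost at most $p$. By (2) and Lemma 3.2, $M\in\mathcal L_K$. ∎

**Claim 3.2.** *Suppose that two transcripts with different messages pass Tests 1 and 3 and have the same header $A_k$, where $k\ge1$. Then each has leakage less than $R+6\gamma$ over the first $k$ chunks.*

*Proof.* The two messages agree at the common key $r_k$. Test 3 for either transcript shows that the other's message is outside $\mathcal L_{k-1}$. By Lemma 3.2, each has leakage less than $R+5\gamma$ over the first $k-1$ chunks. Chunk $k$ adds at most $\log|\mathcal X|/K\le\gamma$. ∎

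**Claim 3.3.** *For every $\mathbf y$, all valid transcripts have the same message.*

*Proof.* Suppose that two have different messages. Let $k$ be the last chunk in which their headers agree, or $0$ if there is none, and put $t=k/K$. Their packets differ in every later block. By Lemma 3.1(i), their mean cost in such a block is at least $\sigma(P_j)-\varepsilon$.

If $k=0$, Test 2 gives $\int\sigma(P_\tau)d\tau\le p+\varepsilon$, contrary to (2).

Let $k\ge1$. Both transcripts contain $r_k$. In chunks $k+1,\dots,k+w$, Test 4 for each therefore forces the other to have cost at least $\beta-\varepsilon$ in every block. Put $t'=\min\{1,t+w/K\}$. Averaging the two budgets shows that one of the transcripts satisfies
$$\int_0^tc(Q_\tau)\,d\tau+\beta(t'-t)+\int_{t'}^1\sigma(P_\tau)\,d\tau\le p+\varepsilon,$$
where $Q_\tau$ is the step function of its types.

Recall that $d-3/K\le w/K\le d$ and $\beta\le1$. If $t\le1-d$, then $(t,Q)$ is a cut attack of cost at most $p+\varepsilon+3/K\le p+\eta$. If $t>1-d$, extending $Q$ by a cheapest blackout gives a noise attack with the same bound on its cost. In both cases the leakage is below $R+6\gamma$ by Claim 3.2, contrary to (2). ∎

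Claims 3.1 and 3.3 complete the proof of Theorem 1.

## 4 Proof of Theorem 2

**Proof of upper bound.** Use the argument of Section 3 with a single chunk, so that $P$ is constant. If $\sigma(P)\le p-\eta$, Calvin pushes from the start. Otherwise some $Q$ has $c(Q)\le p-\eta$ and $I(P,Q)\le C^{\rm obl}(p-\eta)$, and he uses it throughout. No chunk is split, so the $1/K$ error terms do not arise. Lemma 2.1 finishes the bound.

**Proof of lower bound.** Let $0<R<C^{\rm obl}(p)$. By Lemma 2.1 and convexity, some constant schedule satisfies (2) with only noise attacks considered. We keep the construction of Section 3, drop the requirement $K\ge2/d$, and link consecutive blocks.

Alice draws further independent uniform keys $\rho_0,\rho_1,\dots\in\mathbb F$. Block $j$ of chunk $k$ carries
$$a_j=(A_k,\rho_{j-1},\rho_j).$$
Again $b=f=O(\log n)$, with $m$ chosen for $\mathcal A=\mathbb F^{2K+2}$. Thus $2b\le D$ for large $n$. Test 4 is replaced by the following.

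4′. If an explanation of $\mathbf y_j$ has a packet whose second component is $\rho_{j-1}$ or whose third component is $\rho_j$, then that packet is $a_j$.

By Tests 1 and 4′, the key $\rho_0$ and the word $\mathbf y$ determine $\rho_1,\rho_2,\dots$ in turn. So Bob's search remains polynomial.

*The true transcript is valid.* The set $B_j$ is determined before $\rho_{j-1}$ and $\rho_j$ are first used. With probability $1-o(1)$, no $B_j$ contains a packet matching $a_j$ in either of these components. Since $\beta=\infty$, Lemma 3.1(ii) places the packet of every explanation in $B_j\cup\{a_j\}$. This gives Test 4′. The rest of Claim 3.1 is unchanged.

*The message is unique.* Take two valid transcripts with different messages. If their packets agree in a block, Test 4′ makes them agree in the adjacent blocks. So they agree everywhere or nowhere.

If they agree nowhere, Lemma 3.1(i) and Test 2 give $\sigma(P)\le p+\varepsilon$. If they agree everywhere, Claim 3.2 with $k=K$ gives a noise attack of cost at most $p$ and leakage below $R+6\gamma$. Both contradict the choice of $P$. ∎

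## 5 Proof of Theorem 3

**Proof of upper bound.** Section 3 covers the case $\beta<\infty$, $D=o(n)$. Let $D=o(\log n)$, and follow that argument with $d=0$. Only cut attacks with $0<t<1$ need a change. Calvin replaces the blackout by up to $\sqrt n$ *trials*.

Trial $l$ begins just after time $n_l=tn+(l-1)D$. It takes place on the event $E_l$ that all earlier trials failed. Calvin knows $y_{\le n_l-D}$, and he guesses the next $D$ outputs uniformly at random.

He then draws $(M',\mathbf x')$ from the law of $(M,\mathbf x)$ given $E_l$ and given that $y_{\le n_l}$ equals his completed string. This law is determined by his strategy up to time $n_l$. He pushes with $\mathbf x'$ for $D$ steps, or idles if the string has probability zero.

By then he knows whether the guess was right. If it was, the trial succeeds, and he pushes with $\mathbf x'$ to the end. Otherwise he begins the next trial. If all trials fail, he idles.

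Whatever $(M,\mathbf x)$ and the past may be, a guess is right with probability exactly $|\mathcal Y|^{-D}=n^{-o(1)}$. So some trial succeeds with probability $1-o(1)$, and $E_l$ is independent of $(M,y_{\le tn})$. By (1),
$$H(M\mid y_{\le n_l},E_l)\ge\gamma n-\sqrt n\,D\log|\mathcal Y|=\gamma n-o(n).$$

Conditioning further on success in trial $l$ does not change the law of $(M,\mathbf x,y_{\le n_l})$. Given this success and $y_{\le n_l}$, the two message-codeword pairs are independent and identically distributed. The law of all later outputs is symmetric in them. As before, Bob errs with probability at least $\gamma/(2R)-o(1)$. The trials add only $o(n)$ to the cost.

**Proof of lower bound.** We show that each $0<R<\Phi_0(p)$ is achievable once $D$ exceeds a constant. Start from (2) with $d=0$, and drop the requirement $K\ge2/d$. The frames, data code and headers are as before, but now $b$ is constant.

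Let $|\Sigma|=\lceil2/\varepsilon\rceil$. Encode each header as a word over $\Sigma$ with one letter for each block of a chunk, so that distinct headers agree in at most an $\varepsilon$ fraction of letters. There are polynomially many headers. A random code therefore has this property with high probability, and it can be checked in polynomial time.

The packet $a_j$ consists of block $j$'s letter of the current header and a fresh uniform key from $[\lceil L/\varepsilon\rceil]$. Thus $|\mathcal A|$ is constant. Choose $b$ so that Lemma 3.1 and (4) apply and $2^{-\kappa b}\le\varepsilon$. Assume $D\ge b$.

Bob drops Test 4, and he allows a transcript to fail Test 1 in a $3\varepsilon$ fraction of the blocks. For each message and each $(r_1,\dots,r_K)$, he finds in every block the key and type that pass Test 1 at least cost, counting the cost as infinite if there are none. He exempts the most expensive blocks and assigns them the idle type. This takes polynomial time.

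*The true transcript is valid.* Given the past, $a_j\in B_j$ has probability at most $\varepsilon$. So Test 1 fails in block $j$ with conditional probability at most $2\varepsilon$. By Azuma's inequality, it fails in at most a $3\varepsilon$ fraction of the blocks with probability $1-o(1)$. These blocks carry leakage at most $3\varepsilon\log|\mathcal X|\le\gamma$, so Lemma 3.2 still gives $M\in\mathcal L_K$. Tests 2 and 3 hold as in Claim 3.1.

*The message is unique.* The same allowance for exempt blocks gives Claim 3.2 with $R+7\gamma$ in place of $R+6\gamma$. Take two valid transcripts with different messages, and define $k$ and $t$ as in Claim 3.3.

All but at most $7\varepsilon n/b$ of the blocks after chunk $k$ pass Test 1 for both transcripts and have different packets. If $k<K$, such a block exists because $7\varepsilon<1/K$. Lemma 3.1(i) then shows that $\sigma$ is finite, and hence at most $1$. Summing that lemma over these blocks and averaging the two budgets, we find that one transcript satisfies
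$$\int_0^tc(Q_\tau)\,d\tau+\int_t^1\sigma(P_\tau)\,d\tau\le p+8\varepsilon<p+\eta .$$
For $k=K$ this follows directly from Test 2.

If $k=0$, this contradicts the first part of (2). Otherwise $(t,Q)$ is an attack of cost below $p+\eta$ and leakage below $R+7\gamma$, which contradicts the second part. ∎

## 6 Conclusion

For finite channels with observable cost, the value of delayed observation is governed by the price of a blackout and the price of symmetrization. Our theorems leave open bounded delays, delays of order $\log n$ when $\beta=\infty$, and the budget $p=\sigma^*$. We do not know whether the formulas remain achievable for costs that are not observable. On a noisy channel, a jammer who sees only the inputs may be unable to carry out a cut attack. Theorem 2 and all our lower bounds hold against him, but the other upper bounds would need a new argument.

## A List of parameters of our codes

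The constants are chosen in the order below. Each row depends only on the channel, $p$, $d$, $R$ and the rows above it.

| Constants | Role |
|---|---|
| $\eta,\gamma,P$ | slack and schedule in (2) |
| $K,\varepsilon$ | number of chunks, block tolerance |
| $\zeta,g,L_1,e$ | outer redundancy, expander degree, list bounds |
| $\theta,G,\phi,\delta,L,\kappa$ | block code (Lemma 3.1) |
| $m$, and $b$ in Theorem 3 | folding, block length |

## B Proof of Lemma 2.1

Both functions are nonincreasing and vanish for $p\ge\sigma^*$. So let $0<p<\sigma^*$, and let $P^*$ attain $\sigma^*$. Fix a small $\alpha>0$, and take $\eta\le\alpha$ small in terms of $\alpha$.

Given a schedule $P$ with $\int\sigma(P_\tau)d\tau>p-\eta$, put $P'=(1-\alpha)P+\alpha P^*$. By concavity,
$$\sigma(P'_\tau)\ge(1-\alpha)\sigma(P_\tau)+\alpha\sigma^*\ge\max\{\sigma(P_\tau),\alpha\sigma^*\}.$$
The first inequality gives $\int\sigma(P'_\tau)d\tau>p+\eta$. We convert any attack on $P'$ of cost at most $p+\eta$ into an attack on $P$ of cost at most $p-\eta$.

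If it is a cut attack with $t+d+\alpha\le1$, idle on $(t,t+\alpha]$ and cut at $t+\alpha$. This saves at least $\alpha^2\sigma^*\ge2\eta$.

Any other cut attack becomes a noise attack of no greater cost if we use a cheapest blackout on $(t,t+d]$ and idle afterwards. For a noise attack, mix every $Q_\tau$ with the idle state, giving the latter weight $2\eta/(p+\eta)$.

These changes raise the leakage by at most $(\alpha+2\eta/p)\log|\mathcal X|$. Replacing $P'$ by $P$ changes it by an amount that vanishes uniformly with $\alpha$. Hence $\Phi_d(p-\eta)\le\Phi_d(p+\eta)+o(1)$ as $\alpha\to0$. For $C^{\rm obl}$, use the same argument with constant schedules and noise attacks. ∎

## C Examples

**The adder channel.** Let $y=x+s$ with $x,s\in\{0,1\}$, $c(s)=s$ and $p=1/2$. There is no blackout. The only symmetrizing map sets $s=x'$, so $\sigma(P)=P(1)$ and $\sigma^*=1$.

Uniform states give $I(P,Q)=H(P)/2$. For uniform $P$ they minimize $I$, by convexity and symmetry. Letting $P(1)\downarrow1/2$ gives $C^{\rm obl}(1/2)=1/2$.

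Now take any schedule with $\int_0^1P_\tau(1)d\tau>1/2$, and choose $t\le1/2$ with $\int_t^1P_\tau(1)d\tau=1/2$. Idling until $t$ and then cutting costs $1/2$ and has leakage at most $t$. Uniform noise also costs $1/2$. By concavity its leakage is at most
$$\frac12\Big[t+(1-t)\,H_2\Big(\frac1{2-2t}\Big)\Big],$$
where $H_2$ is the binary entropy. This expression decreases in $t$ and is below $0.396$ at $t=2/5$. Hence $\Phi_0(1/2)\le2/5$.

**Symmetric channels.** Suppose that $\beta<\infty$, and that a group acts on the three alphabets, preserves $W$ and $c$, and is transitive on $\mathcal X$. Let $I^*(\lambda)$ be the least mutual information for uniform input over all $Q$ of cost at most $\lambda$.

By convexity, this minimum is attained at an invariant $Q$. By concavity, the uniform input maximizes both $\sigma$ and the information against any invariant $Q$. So the uniform schedule is optimal, and for $p<\sigma^*$,
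$$\Phi_d(p)=\min\Big\{I^*(p),\ \inf_t\ t\,I^*\Big(\frac{p-\beta d-(1-t-d)\sigma^*}{t}\Big)\Big\}.$$
The infimum is over those $t\in(0,1-d]$ for which the argument is nonnegative.

For additive noise on a group of order $q$ with Hamming cost, $\beta=\sigma^*=1-1/q$. A blackout can replace the pushing at no extra cost, so the value is $I^*(p)$.

For $q$-ary overwriting, charged per overwritten position, $\beta=1$ and $\sigma^*=1/2$. Indeed, a symmetrizing map must have idle probabilities summing to at most $1$ at any two distinct inputs, and writing $x'$ with probability $1/2$ attains this. As $q\to\infty$ we have $I^*(\lambda)/\log q\to1-\lambda$. The normalized formula then tends to $\min\{1-p,\,1-2p+d\}$, the capacity found in [7].
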